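# A short proof of strong convergence of a hybrid method for mixed equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of L. Zhang and J. Chen for a mixed equilibrium problem, a variational inequality and finitely many nonexpansive mappings. Their hypotheses force bounded subsets of the domain to be relatively compact, and this reduces the proof to the equality case of one chain of inequalities. The printed theorem lacks a condition on the weights of the $W$-mapping: all must stay away from $0$, and all but the last away from $1$. We assume this condition, and show that the printed statement fails for every weight sequence that it allows and that violates the condition.

*Mathematics Subject Classification.* 47H09; 47H10; 47J25.

*Key words and phrases.* Mixed equilibrium problem, $W$-mapping, variational inequality, viscosity approximation, compactness.

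## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. Given $\varphi:C\to\mathbb R$ and a bifunction $\Theta:C\times C\to\mathbb R$ with $\Theta(x,x)=0$, the mixed equilibrium problem asks for a point of
$$\Omega=\{x\in C:\ \Theta(x,z)+\varphi(z)-\varphi(x)\ge0\ \ \forall z\in C\}.$$

We write $F(T)$ for the fixed point set of a mapping $T$, and call $T$ nonexpansive if it is $1$-Lipschitz. For $\alpha>0$, a mapping $A:C\to H$ is $\alpha$-inverse-strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. Such a mapping is Lipschitz continuous. Its variational inequality has the solution set
$$VI(C,A)=\{x\in C:\ \langle Ax,z-x\rangle\ge0\ \ \forall z\in C\}.$$

For nonexpansive $T_1,\dots,T_N:C\to C$ and weights $t_1,\dots,t_N\in(0,1]$, the $W$-mapping is defined by
$$U_0=I,\qquad U_i=t_iT_iU_{i-1}+(1-t_i)I\quad(1\le i\le N),\qquad W=U_N.\tag{1}$$
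We denote by $W_n$ the $W$-mapping with weights $\lambda_{n,1},\dots,\lambda_{n,N}\in(0,1]$.

Iiduka and Takahashi [8] approximated points of $F(T)\cap VI(C,A)$, and Ceng and Yao [3] approximated points of $\bigcap_iF(T_i)\cap\Omega$. Zhang and Chen [14] combined the two methods. With auxiliary functions $K$ and $\eta$ described in Section 2, their scheme starts from $x_0\in C$ and determines $u_n,y_n,x_{n+1}\in C$ by
$$\begin{cases}\Theta(u_n,z)+\varphi(z)-\varphi(u_n)+\dfrac1{r_n}\langle K'(u_n)-K'(x_n),\eta(z,u_n)\rangle\ge0\quad\forall z\in C,\\[1mm] y_n=P_C(u_n-\lambda_nAu_n),\\[1mm] x_{n+1}=\alpha_nf(W_nx_n)+\beta_nx_n+\gamma_nW_ny_n,\end{cases}\tag{2}$$
where $f$ is a contraction. Their Theorem 3.1 asserts strong convergence to a point of
$$\Gamma=\bigcap_{i=1}^NF(T_i)\cap\Omega\cap VI(C,A).$$
As printed, that theorem is false, because it omits the condition
$$\liminf_{n\to\infty}\lambda_{n,i}>0\quad(1\le i\le N),\qquad\limsup_{n\to\infty}\lambda_{n,i}<1\quad(1\le i<N).\tag{W}$$
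We add (W) and nothing else. By Proposition 3.2, this retains every weight sequence for which the printed statement is true.

The argument in [14] compares consecutive iterates, applies Suzuki's lemma, and estimates several residuals in turn. It then identifies weak cluster points by Minty's argument, Opial's condition and maximal monotonicity. Later methods avoid the comparison of consecutive iterates; see Maingé [9], Saejung and Yotkaew [10], and Aoyama and Kohsaka [1]. The closest recent work we know is that of Sulaver [11], on a related scheme with countably many mappings and no compactness. Its proof uses weighted residual estimates, a comparison of resolvents, demiclosedness, and two cases according to whether the error is eventually monotone.

Our proof uses none of these steps. We observe that the hypotheses on $K$ in [14] make bounded subsets of $C$ relatively compact in norm. We can therefore pass to the limit in a whole step of (2). If the required decrease of the error fails infinitely often, the limiting step does not move closer to the solution. This is possible only at a point of $\Gamma$, where the variational inequality defining the solution gives a contradiction.

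Combining compactness with an equality case is familiar from the theory of paracontractions [6]. The idea of examining only those indices at which the error fails to decrease comes from [9, 10]. We claim no novelty for either device.

## 2. Preliminaries

A mapping $S$ is firmly nonexpansive if $\|Sx-Sy\|^2\le\langle Sx-Sy,x-y\rangle$, or equivalently
$$\|Sx-Sy\|^2+\|(x-Sx)-(y-Sy)\|^2\le\|x-y\|^2.$$
A point $v\in C$ equals $P_Cw$ exactly when $\langle w-v,z-v\rangle\le0$ for all $z\in C$. Consequently $P_C$ is firmly nonexpansive, and $VI(C,A)=F(P_C(I-\tau A))$ for every $\tau>0$.

The conditions on $\Theta$ in [14] are:

- (H1) $\Theta(x,y)+\Theta(y,x)\le0$ for all $x,y\in C$;
- (H2) $\Theta(\cdot,y)$ is concave and upper semicontinuous for every $y\in C$;
- (H3) $\Theta(x,\cdot)$ is convex for every $x\in C$.

Of the conditions imposed there on $\eta:C\times C\to H$ and on the differentiable function $K:C\to\mathbb R$, we use the following, with constants $L,\mu>0$.

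- (C1) $\eta(x,y)=-\eta(y,x)$ and $\|\eta(x,y)\|\le L\|x-y\|$ for all $x,y\in C$.
- (C2) $K'$ is sequentially continuous from the weak to the norm topology, and $K$ is $\eta$-strongly convex:
$$D(y,x):=K(y)-K(x)-\langle K'(x),\eta(y,x)\rangle\ge\frac\mu2\|x-y\|^2\qquad\forall x,y\in C.$$

For $r>0$ and $x\in C$, put
$$S_r(x)=\Big\{u\in C:\ \Theta(u,z)+\varphi(z)-\varphi(u)+\frac1r\langle K'(u)-K'(x),\eta(z,u)\rangle\ge0\ \ \forall z\in C\Big\}.$$

**Lemma 2.1.** *Under (C1) and (C2), every bounded sequence in $C$ has a subsequence converging in norm to a point of $C$.*

*Proof.* For $x,y\in C$,
$$\mu\|x-y\|^2\le D(y,x)+D(x,y)=\langle K'(x)-K'(y),\eta(x,y)\rangle\le L\|K'(x)-K'(y)\|\,\|x-y\|.\tag{3}$$
A bounded sequence in $C$ has a subsequence $z_k$ converging weakly to some $z\in C$. By (3) and (C2), $\mu\|z_k-z\|\le L\|K'(z_k)-K'(z)\|\to0$. □

The next two lemmas are the equality cases of standard computations; compare [8] and [12], respectively.

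**Lemma 2.2.** *Let $A$ be $\alpha$-inverse-strongly monotone, $q\in VI(C,A)$ and $0<\tau<2\alpha$. If $u\in C$ and $y=P_C(u-\tau Au)$, then $\|y-q\|\le\|u-q\|$, with equality only if $y=u$.*

*Proof.* Put $d=Au-Aq$. Since $q=P_C(q-\tau Aq)$ and $P_C$ is firmly nonexpansive,
$$\|y-q\|^2+\|u-y-\tau d\|^2\le\|u-q-\tau d\|^2\le\|u-q\|^2-\tau(2\alpha-\tau)\|d\|^2.\tag{4}$$
This gives the inequality. Equality forces $d=0$ and then $y=u$. □

**Lemma 2.3.** *Let $W$ be given by (1), $q\in\bigcap_iF(T_i)$ and $x\in C$. Then $\|Wx-q\|\le\|x-q\|$. If equality holds and all weights lie in $(0,1)$, then $T_ix=x$ for every $i$.*

*Proof.* Expanding the square and using that $T_i$ is nonexpansive, we get
$$\|U_ix-q\|^2\le t_i\|U_{i-1}x-q\|^2+(1-t_i)\|x-q\|^2-t_i(1-t_i)\|T_iU_{i-1}x-x\|^2.\tag{5}$$
By induction, $\|U_ix-q\|\le\|x-q\|$ for all $i$. When $0<t_i<1$, equality at level $i$ forces equality at level $i-1$ and $T_iU_{i-1}x=x$. So equality at level $N$ gives $T_iU_{i-1}x=x$ for all $i$. Then (1) gives $U_ix=x$ for all $i$, and hence $T_ix=x$. □

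## 3. Main result

**Theorem 3.1.** *Let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous, and let $\Theta$ satisfy (H2). Let $T_1,\dots,T_N:C\to C$ be nonexpansive, let $A:C\to H$ be $\alpha$-inverse-strongly monotone, and suppose that $\Gamma\ne\emptyset$. Let $f:C\to C$ be a contraction with constant $\kappa\in[0,1)$. Assume (C1), (C2), (W) and the following:*

- *(C3) $r_n>0$, $\liminf r_n>0$, and each $S_{r_n}$ is a firmly nonexpansive mapping of $C$ into $C$;*
- *(C4) $\lambda_n\in[a,b]$ for some $0<a\le b<2\alpha$;*
- *(C5) $\alpha_n,\beta_n,\gamma_n\in[0,1)$ have sum $1$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $0<\liminf\beta_n\le\limsup\beta_n<1$.*

*Then the sequences $\{x_n\}$ and $\{u_n\}$ of (2) converge in norm to the unique $q\in\Gamma$ such that*
$$\langle f(q)-q,z-q\rangle\le0\qquad\forall z\in\Gamma.\tag{6}$$

Apart from (W), every hypothesis here, including firm nonexpansiveness, is a hypothesis of [14, Theorem 3.1]. In particular, we do not need the requirement made there that the successive differences of $r_n$, $\lambda_n$ and $\lambda_{n,i}$ tend to zero.

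*Proof.* The set $\Omega$ is closed and convex, because each function $\Theta(\cdot,z)-\varphi$ is concave and upper semicontinuous. For $T=T_i$, and by Lemma 2.2 for $T=P_C(I-aA)$, we have
$$F(T)=\{p\in C:\ \|Tx-p\|^2\le\|x-p\|^2\ \ \forall x\in C\}$$
(for the inclusion $\supseteq$, take $x=p$). These inequalities are affine in $p$, so $\Gamma$ is closed and convex. Condition (6) says that $q=P_\Gamma f(q)$, and the contraction $P_\Gamma f$ has exactly one fixed point.

Put $g=f(q)-q$, $c=1-\kappa$ and $s_n=\|x_n-q\|^2$. Since $q\in\Omega$, we have $S_{r_n}q=q$, and (C3) gives
$$\|u_n-q\|^2+\|u_n-x_n\|^2\le\|x_n-q\|^2.\tag{7}$$
By (7) and Lemmas 2.2 and 2.3, both $W_nx_n$ and $W_ny_n$ lie within distance $\|x_n-q\|$ of $q$. Therefore
$$\begin{aligned}\|x_{n+1}-q-\alpha_ng\|&=\|\alpha_n(f(W_nx_n)-f(q))+\beta_n(x_n-q)+\gamma_n(W_ny_n-q)\|\\&\le(1-c\alpha_n)\|x_n-q\|.\end{aligned}\tag{8}$$
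By induction, $\|x_n-q\|\le\max\{\|x_0-q\|,\|g\|/c\}$, so $\{x_n\}$, $\{u_n\}$ and $\{f(W_nx_n)\}$ are bounded. Squaring (8) gives the usual viscosity estimate
$$s_{n+1}\le(1-c\alpha_n)s_n+2\alpha_n\langle g,x_{n+1}-q\rangle.\tag{9}$$

Fix $\varepsilon>0$. We claim that
$$s_{n+1}-\varepsilon\le(1-c\alpha_n)(s_n-\varepsilon)\qquad\text{for all large }n.\tag{10}$$
Suppose that this inequality fails for infinitely many $n$. For those $n$, (9) shows that $\alpha_n>0$ and
$$2\langle g,x_{n+1}-q\rangle>c\varepsilon.\tag{11}$$
By Lemma 2.1, along a subsequence of those indices we have
$$x_n\to x\in C,\qquad u_n\to u\in C,\qquad\beta_n\to\beta\in(0,1),\qquad\lambda_n\to\tau\in[a,b],\qquad\lambda_{n,i}\to t_i.$$
By (W), $t_1,\dots,t_{N-1}\in(0,1)$ and $t_N\in(0,1]$. Let $W$ be the $W$-mapping with these weights, and put $y=P_C(u-\tau Au)$. By continuity, along the same subsequence,
$$x_{n+1}\to x':=\beta x+(1-\beta)Wy.$$

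Since $\alpha_n\to0$, the failure of (10) gives $\|x-q\|\le\|x'-q\|$. The triangle inequality then yields the first inequality in the chain
$$\|x-q\|\le\|Wy-q\|\le\|y-q\|\le\|u-q\|\le\|x-q\|,\tag{12}$$
and the others come from Lemma 2.3, Lemma 2.2 and (7). Thus equality holds throughout. The limit of (7) gives $u=x$, and Lemma 2.2 gives $y=x$. We now read off that $x\in\Gamma$.

- The equality $y=x$ says that $x=P_C(x-\tau Ax)$, so $x\in VI(C,A)$.
- The point $x'=\beta x+(1-\beta)Wx$ is the image of $x$ under the $W$-mapping $\widetilde W$ with weights $t_1,\dots,t_{N-1},(1-\beta)t_N$, all of which lie in $(0,1)$. As $\|x'-q\|\ge\|x-q\|$, Lemma 2.3 gives $x\in\bigcap_iF(T_i)$. In particular, $x'=x$.
- For fixed $z$, the last term in the first line of (2) tends to $0$, because $K'(u_n)-K'(x_n)\to0$ while $\eta(z,u_n)/r_n$ is bounded. Upper semicontinuity of $\Theta(\cdot,z)-\varphi$ gives $x\in\Omega$.

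Hence $x'=x\in\Gamma$, and the limit of (11) contradicts (6). This proves (10).

Iterating (10) from a large index $m$, as in the usual proof of Xu's lemma (see [13]), we obtain
$$s_n-\varepsilon\le(s_m-\varepsilon)\prod_{j=m}^{n-1}(1-c\alpha_j).$$
The product tends to $0$ because $\sum\alpha_j=\infty$. So $\limsup s_n\le\varepsilon$ for every $\varepsilon>0$, that is, $x_n\to q$. By (7), $u_n\to q$ as well. □

The remaining statements are not used in the proof above; they clarify its hypotheses. The first shows that (W) is unavoidable. The same test mappings appear, with particular weights, in [11, Proposition 4.7].

**Proposition 3.2.** *Let $\lambda_{n,i}\in(0,1]$ satisfy $\lambda_{n+1,i}-\lambda_{n,i}\to0$ for every $i$, as in [14], and suppose that (W) fails. Then there are data with these weights which satisfy all hypotheses of [14, Theorem 3.1], and for which $\{x_n\}$ does not converge to a point of $\Gamma$.*

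*Proof.* Take $C=H=\mathbb R$, $\Theta=0$, $\varphi=0$, $A=0$, $f\equiv1$, $K(x)=x^2/2$, $\eta(x,y)=x-y$, $r_n=1$ and $\alpha=\lambda_n=\beta_n=1/2$. Then $S_{r_n}=I$, and the coercivity condition (3) of that theorem holds with $z_x=x$ and $D_x=\{x\}$.

If $\liminf_n\lambda_{n,i}=0$ for some $i$, put $T_i=0$ and $e_n=\prod_{j\ge i}\lambda_{n,j}$. Otherwise $\limsup_n\lambda_{n,i}=1$ for some $i<N$, and we put $T_i=T_{i+1}=-I$ and $e_n=2(1-\lambda_{n,i})\prod_{j>i}\lambda_{n,j}$. Let all other $T_j$ be the identity. In both cases,
$$\Gamma=\{0\},\qquad W_n=(1-e_n)I,\qquad e_n\ge0,\qquad\liminf e_n=0,\qquad e_{n+1}-e_n\to0.$$

We can therefore choose disjoint blocks $B_k$ $(k\ge2)$ of $k$ consecutive indices with $e_n\le1/k$ on $B_k$. Put $\alpha_n=1/k$ on $B_k$, $\alpha_n=2^{-n-1}$ outside the blocks, and $\gamma_n=1/2-\alpha_n$. Then (C5) holds, and
$$x_{n+1}-x_n=\alpha_n-(\alpha_n+\gamma_ne_n)x_n\ge\frac{1-2|x_n|}{k}\qquad(n\in B_k).$$
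If $x_n\to0$, the sequence would increase by at least $1/2$ across $B_k$ for every large $k$, which is impossible. □

Next we show that, under the full hypotheses of [14], the requirement on $S_{r_n}$ in (C3) holds automatically. In particular, the scheme is well defined.

**Proposition 3.3.** *Assume (H1)–(H3), (C1) and (C2). Let $\varphi$ be convex and lower semicontinuous, let $\Omega\ne\emptyset$, and let $K'$ be $\nu$-Lipschitz with $0<L\nu\le\mu$. Then, for every $r>0$, $S_r$ is a single-valued firmly nonexpansive mapping defined on all of $C$.*

*Proof.* The right side of (3) is at most $\mu\|x-y\|^2$, so equality holds throughout. Hence $D(y,x)=\frac\mu2\|x-y\|^2$ and, by the equality case of the Cauchy–Schwarz inequality, $\eta(x,y)=\frac L\nu(K'(x)-K'(y))$. In particular, $\eta(z,u)=\eta(z,x)-\eta(u,x)$. This gives the three-point identity (compare [4])
$$\langle K'(u)-K'(x),\eta(z,u)\rangle=D(z,x)-D(u,x)-D(z,u)=\mu\langle u-x,z-u\rangle.$$
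So $S_r$ is an ordinary equilibrium resolvent, and the rest of the argument is standard (compare [5]). If $u\in S_r(x)$ and $v\in S_r(y)$, test their inequalities at $v$ and $u$ respectively, add, and use (H1). The result is $\|u-v\|^2\le\langle u-v,x-y\rangle$, which gives uniqueness and firm nonexpansiveness.

For existence, fix $x$ and put
$$G(u,z)=\Theta(u,z)+\varphi(z)-\varphi(u)+\frac\mu r\langle u-x,z-u\rangle,\qquad E_z=\{u\in C:G(u,z)\ge0\}.$$
Fan's lemma [7] states that closed sets $E_z\subset H$, $z\in C$, have a common point if one of them is compact and $\operatorname{conv}Z\subset\bigcup_{z\in Z}E_z$ for every finite $Z\subset C$. Our sets are closed by upper semicontinuity. The covering property holds because $G(u,\cdot)$ is convex and $G(u,u)=0$. Finally, if $p\in\Omega$ and $u\in E_p$, then (H1) gives $\langle u-x,p-u\rangle\ge0$. So $E_p$ is bounded, and it is compact by Lemma 2.1. Thus $S_r(x)=\bigcap_zE_z\ne\emptyset$. □

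**Remark 3.4.** By Lemma 2.1, neither [14, Theorem 3.1] nor Theorem 3.1 covers $C=H$ in infinite dimensions. However, Theorem 3.1 remains true when (C2) is replaced by Lipschitz continuity of $K'$. The additional tool is the demiclosedness principle [2, Chapter 4]: if $T:C\to C$ is nonexpansive, $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$, then $Tz=z$.

Only the proof of (10) changes. Choose the subsequence so that the parameters converge, $x_n\rightharpoonup x$ and $\|x_n-q\|\to\rho$. As in (12), the distances from $W_ny_n$, $y_n$ and $u_n$ to $q$ tend to $\rho$. Then (7) and (4) give $u_n-x_n\to0$ and $y_n-u_n\to0$. Hence $P_C(I-\tau A)x_n-x_n\to0$ and $x_{n+1}-\widetilde Wx_n\to0$, and so $\|\widetilde Wx_n-q\|\to\rho$.

Applying (5) to $\widetilde W$ for $i=N,\dots,1$ gives $T_iU_{i-1}x_n-x_n\to0$ for all $i$. It follows that $U_ix_n-x_n\to0$, $T_ix_n-x_n\to0$ and $x_{n+1}\rightharpoonup x$. Demiclosedness, applied to the nonexpansive mappings $T_i$ and $P_C(I-\tau A)$, gives $x\in\bigcap_iF(T_i)\cap VI(C,A)$. Also $x\in\Omega$, since $K'(u_n)-K'(x_n)\to0$ and the concave upper semicontinuous function $\Theta(\cdot,z)-\varphi$ is weakly upper semicontinuous. Again (11) contradicts (6).
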